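# A Short Proof That EF21-SignMuon Diverges, and a Convex Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

EF21-SignMuon tracks the Muon direction with one-bit messages and error feedback. Smirnova and Kravatskiy (2026) proved that, whatever the smoothness constant, step size and momentum, some smooth lower-bounded function of a $2\times2$ matrix makes it diverge. We prove their theorem in full with one closed-form function and one induction. The function adapts Toint's scalar counterexample for Adam and is placed along a Hadamard matrix, which both the polar factor and the compressor leave unchanged. It serves all momentum settings at once and increases from the first step. Separately, we answer a question left open in that paper: the method also diverges on a convex function, and its gradients can tend to infinity, which is impossible for uncompressed Muon.

## 1 Introduction

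Distributed training is often limited by the size of the messages that workers exchange. Muon (Jordan et al. 2024) steps along the polar factor of a momentum matrix, which is dense and expensive to send. Sending only signs reduces the cost to one bit per entry, and error feedback is the usual way to correct the resulting bias. **EF21-SignMuon** applies both devices to the polar factor.

The combination can fail. The main theorem of Smirnova and Kravatskiy (2026, Theorem 4) gives, for each smoothness constant $L$, step size $\eta$ and momentum setting, an objective that grows linearly along the iterates. Their proof, the only one we know of, steers the estimator into a period-two cycle by two preparatory steps. It then realizes the required gradients with two periodic ramps and three localized corrections. Nesterov momentum needs a separate positive-definiteness calculation, and lower boundedness needs a further modification.

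The theorem can be proved without these steps. The method ignores the scale of the gradient, so a smooth function can slope downhill at every iterate and still climb between consecutive ones. If that slope is a multiple of a Hadamard matrix, momentum only rescales it and compression is exact. The iterates are then equally spaced on a line (Theorem 1).

This argument also defeats uncompressed Muon, so the statement alone does not implicate the compressor. We therefore add a convex instance that does (Theorem 2 and Proposition 1). Proofs are in the appendix. Appendix A.1 is the entire proof of the original theorem and uses no other result.

## 2 Related Work

**Sign compression and error feedback.** SignSGD is analysed by Bernstein et al. (2018), and Karimireddy et al. (2019) give counterexamples and a repair by error feedback. EF21 is due to Richtárik, Sokolov and Fatkhullin (2021). Islamov, As and Fatkhullin (2025, Example 2) show that EF21 with Top-1 compression, from a suitably initialized estimator, diverges on the nonsmooth function $\|x\|_1$. There an oscillating coordinate receives every update while the other keeps the wrong sign. Theorem 2 borrows this mechanism, which is also close to the cycle of Smirnova and Kravatskiy.

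**Muon and its compression.** Gruntkowska et al. (2025) prove convergence when EF21 acts before the polar factor. Mishra et al. (2026) and Smirnova and Kravatskiy (2026) study signing after it. For uncompressed Muon, Gonon, Muşat and Boumal (2026) study non-convergence at fixed step size on quadratics. Parshakova et al. (2026) prove non-convergence on convex Lipschitz functions by reducing Muon to signed momentum on diagonal matrices. Appendix A.2 uses that reduction in a rotated basis.

**Fixed-step counterexamples.** The closest precursor of our short proof is Toint (2023). He defeats fixed-step Adam with a piecewise cubic whose derivative is $-1$ at equally spaced iterates, continued by $-s$ on the negative axis. He also notes that the values at the iterates can be made to increase. The scalar idea in Theorem 1 is his. We add an embedding into matrices under which EF21-SignMuon becomes such a scalar iteration, and we use a sine in place of the cubics.

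## 3 Problem Statement

We minimize a differentiable $f:\mathbb R^{2\times2}\to\mathbb R$. Write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and let $\|\cdot\|_{2\to2}$, $\|\cdot\|_*$ and $\|\cdot\|_F$ be the spectral, nuclear and Frobenius norms. Recall that $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{2\to2}$. The assumptions are those of Smirnova and Kravatskiy for a single layer.

**Assumption 1 (Lower boundedness).** $\inf f>-\infty$.

**Assumption 2 (Smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{2\to2}$ for all $X,Y$.

For a singular value decomposition $M=U\Sigma V^\top$ restricted to the nonzero singular values, let $\operatorname{polar}(M)=UV^\top$. This is unchanged when $M$ is multiplied by a positive number. The scaled sign is

$$\mathcal C(Y)=\Big(\tfrac14\sum_{i,j}|Y_{ij}|\Big)\operatorname{sign}(Y),$$

with the sign taken entrywise. The convention for $\operatorname{sign}(0)$ will not matter, because every matrix we compress either is zero or has no zero entry.

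Given $\eta>0$ and $\mu\in[0,1)$, EF21-SignMuon starts from $X_0=M_0=d_0=0$ and computes, for $t\ge1$,

$$
\begin{aligned}
G_t&=\nabla f(X_{t-1}),\qquad M_t=\mu M_{t-1}+(1-\mu)G_t,\\
\tilde M_t&=M_t\ \ \text{(standard)}\quad\text{or}\quad(1-\mu)G_t+\mu M_t\ \ \text{(Nesterov)},\\
D_t&=\operatorname{polar}(\tilde M_t),\qquad d_t=d_{t-1}+\mathcal C(D_t-d_{t-1}),\\
X_t&=X_{t-1}-\eta\,d_t .
\end{aligned}\tag{1}
$$

Uncompressed Muon is the same iteration with $d_t=D_t$.

## 4 Theory

### 4.1 Divergence of EF21-SignMuon

**Theorem 1 (Divergence of EF21-SignMuon).** *Let $L,\eta>0$. There is a function $f:\mathbb R^{2\times2}\to\mathbb R$ satisfying Assumptions 1–2 such that, for all $\mu\in[0,1)$ and both momentum rules, the iterates (1) obey*

$$f(X_t)=\frac{L\eta^2}{4\pi}\,t,\qquad \|\nabla f(X_t)\|_*=\frac{L\eta}{4\pi}\qquad(t\ge0).\tag{2}$$

*Thus $f(X_{t+2})-f(X_t)=cL\eta^2$ with $c=1/(2\pi)$, and $f(X_t)\to+\infty$. Every step-size rule $\eta=\eta(L,\mu)$ therefore fails on some function satisfying Assumptions 1–2.*

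This contains Theorem 4 of Smirnova and Kravatskiy. There the function and the constant $c$ may depend on $\mu$ and on the momentum rule, and the increment is asserted for $t\ge3$.

The function (Appendix A.1) is constant across a normalized Hadamard matrix $Q$ and varies only along it. Since $Q$ is orthogonal, it is its own polar factor. Since its entries have equal modulus, it is its own scaled sign. The gradient is the same positive multiple of $Q$ at every iterate, so every step is $-\eta Q$.

### 4.2 Divergence on a Convex Objective

Smirnova and Kravatskiy (2026, Remark 2) ask whether a convex function can make the method diverge. It can, in the same dimension.

**Theorem 2 (Convex instances).** *Fix $L,\eta>0$, $\mu\in[0,1)$ and a momentum rule. There are convex functions $f_0,f_1:\mathbb R^{2\times2}\to\mathbb R$ satisfying Assumptions 1–2 such that:*

1. *on $f_0$, the iterates (1) obey $f_0(X_{t+1})-f_0(X_t)=\frac4{505}L\eta^2$ for all $t\ge2$;*
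2. *on $f_1$, both $f_1(X_t)$ and $\|\nabla f_1(X_t)\|_*$ tend to $+\infty$.*

In this construction (Appendix A.2), one coordinate of the target $D_t$ equals $+1$ from the third step on, while the same coordinate of the estimate $d_t$ stays at $-\frac45$. The following standard bound shows that the second conclusion cannot occur without compression.

**Proposition 1 (Uncompressed Muon).** *Under Assumptions 1–2, Muon with either momentum rule satisfies*

$$\liminf_{t\to\infty}\|\nabla f(X_t)\|_*\le L\eta\Big(\frac12+\frac{2\mu}{(1-\mu)^2}\Big).$$

## 5 Conclusion

The divergence theorem for EF21-SignMuon follows from the fixed step length alone, on a trajectory where compression loses nothing. Compression causes a further failure, which persists under convexity and can drive the gradient to infinity. Our objectives, like the original one, depend on $\eta$. We do not settle whether a single objective makes the method diverge at all step sizes.

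## References

- Bernstein, J.; Wang, Y.-X.; Azizzadenesheli, K.; and Anandkumar, A. 2018. signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Cutkosky, A.; and Mehta, H. 2020. Momentum improves normalized SGD. *ICML*.
- Gonon, A.; Muşat, A.-A.; and Boumal, N. 2026. Insights on Muon from simple quadratics. arXiv:2602.11948.
- Gruntkowska, K.; Gaponov, A.; Tovmasyan, Z.; and Richtárik, P. 2025. Error feedback for Muon and friends. arXiv:2510.00643.
- Islamov, R.; As, Y.; and Fatkhullin, I. 2025. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*. arXiv:2505.06053.
- Jordan, K.; et al. 2024. Muon: An optimizer for hidden layers in neural networks. Blog post.
- Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Mishra, N.; et al. 2026. SignMuon: Communication-efficient distributed Muon optimization. arXiv:2605.16311.
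- Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93: 273–299.
- Parshakova, T.; Khaled, A.; Crawshaw, M.; Garrigos, G.; and Gower, R. M. 2026. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
- Richtárik, P.; Sokolov, I.; and Fatkhullin, I. 2021. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.
- Smirnova, M.; and Kravatskiy, A. 2026. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.
- Toint, Ph. L. 2023. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720.

## A Appendix

### A.1 Proof of Theorem 1 (Divergence of EF21-SignMuon)

**Part 1: the function.** Let

$$Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\varphi(s)=\begin{cases}s-\frac1\pi\sin(2\pi s),&s\ge0,\\ -s,&s\le0.\end{cases}$$

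Then $\operatorname{polar}(Q)=\mathcal C(Q)=Q$ and $\langle Q,Q\rangle=\|Q\|_*=2$. The derivative $\varphi'$ equals $1-2\cos(2\pi s)$ for $s\ge0$ and $-1$ for $s\le0$, so it is continuous and $4\pi$-Lipschitz. At every integer $k\ge0$ we have $\varphi(k)=k$ and $\varphi'(k)=-1$.

Put $s(X)=-\langle Q,X\rangle/(2\eta)$ and define

$$f(X)=\frac{L\eta^2}{4\pi}\,\varphi(s(X)),\qquad\text{so that}\qquad \nabla f(X)=-\frac{L\eta}{8\pi}\,\varphi'(s(X))\,Q.\tag{3}$$

Assumption 1 holds because $\varphi\ge-1/\pi$. Assumption 2 holds because

$$\|\nabla f(X)-\nabla f(Y)\|_*\le L\eta\,|s(X)-s(Y)|=\tfrac L2\,|\langle Q,X-Y\rangle|\le L\|X-Y\|_{2\to2}.$$

**Part 2: the iterates.** We show by induction that $d_t=Q$ and $X_t=-t\eta Q$ for all $t\ge1$. Suppose that $X_k=-k\eta Q$ for $0\le k<t$ and that $d_{t-1}\in\{0,Q\}$, as is the case for $t=1$.

Then $s(X_k)=k$, so (3) gives $G_1=\dots=G_t=\frac{L\eta}{8\pi}Q$. Under either momentum rule, $\tilde M_t$ is therefore a positive multiple of $Q$, and $D_t=Q$. The residual $D_t-d_{t-1}$ is $Q$ or $0$, and $\mathcal C$ fixes both. Hence $d_t=Q$ and $X_t=-t\eta Q$.

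Substituting $s(X_t)=t$ into (3) gives (2). For the last assertion of the theorem, apply the construction with $\eta=\eta(L,\mu)$. $\blacksquare$

**Remark 1 (Other methods).** Here $d_t=D_t$ throughout, so uncompressed Muon has the same iterates. So do the methods EF21-MuonUSign and EF21-MuonSign of Smirnova and Kravatskiy at the constant step $\eta$, because all their residuals are multiples of $Q$ and are compressed exactly. This is consistent with the convergence result in that paper (Theorem 5), whose steps either scale with the gradient estimate or shrink with the horizon.

### A.2 Proof of Theorem 2 (Convex instances)

#### Proof idea

We work in a plane of matrices on which the polar factor takes the signs of two coordinates and the compressor keeps the larger coordinate. The first step sets one coordinate of the estimate to $-\frac45$, so its residual never exceeds $\frac95$. The other coordinate alternates between $\pm1$, has residual $2$, and receives every update. A smoothed maximum of affine functions supplies the gradients.

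#### Proof

Consider the rank-one orthogonal projections

$$A=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad B=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad P=\frac1{10}\begin{pmatrix}1&-3\\-3&9\end{pmatrix}.$$

They satisfy $A+B=I$, $AB=0$, $\langle P,A\rangle=\frac45$, $\langle P,B\rangle=\frac15$ and $\mathcal C(P)=\frac45A$. The matrix $aA+bB$ has eigenvalues $a,b$ and entries $(b\pm a)/2$. Hence

$$
\begin{aligned}
\operatorname{polar}(aA+bB)&=\operatorname{sign}(a)A+\operatorname{sign}(b)B&&(ab\ne0),\\
\mathcal C(aA+bB)&=bB&&(|a|<|b|).
\end{aligned}\tag{4}
$$

**Part 1: the estimate.**

**Lemma 1 (A frozen coordinate).** *Suppose that, up to a common positive factor, the gradients in (1) are*

$$G_1=-2P,\qquad G_2=2\mu P-I,\qquad G_t=a_tA+(-1)^{t+1}B\quad(t\ge3),$$

*with all $a_t\ge1$. Then, under either momentum rule, $d_1=-\frac45A$ and $d_t=-\frac45A+(-1)^{t+1}B$ for $t\ge2$.*

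**Proof.** The common factor does not affect $D_t$, so take it to be $1$. Put $m_t=M_t/(1-\mu)$. Then $m_t=\mu m_{t-1}+G_t$, and $D_t$ is the polar factor of $m_t$ or of $G_t+\mu m_t$.

At $t=1$ both matrices are positive multiples of $-P$. Thus $D_1=-P$ and $d_1=-\frac45A$.

At $t=2$ they are $-I$ and $2\mu P-(1+\mu)I$. Both are negative definite, so $D_2=-I$. The residual is $-\frac15A-B$, and (4) gives $d_2=-\frac45A-B$.

For $t\ge2$ we can write $m_t=p_tA+(-1)^{t+1}q_tB$, where $p_2=-1$, $q_2=1$ and

$$p_t=a_t+\mu p_{t-1},\qquad q_t=1-\mu q_{t-1}\qquad(t\ge3).$$

By induction, $p_t>0$ and $0<q_t\le1$ for $t\ge3$. The coefficients of $m_t$ thus have the same signs as those of $G_t$, and $D_t=A+(-1)^{t+1}B$ under either rule. Given the formula for $d_{t-1}$, the residual is $\frac95A+2(-1)^{t+1}B$. By (4) it is compressed to $2(-1)^{t+1}B$, which gives the formula for $d_t$. $\blacksquare$

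The corresponding iterates at unit step size are

$$Z_t=-\sum_{k=1}^td_k=\tfrac{4t}5A+y_tB,$$

where $y_t=1$ for even $t\ge2$ and $y_t=0$ otherwise.

**Part 2: a piecewise affine function.** Write $x=\langle A,X\rangle$ and $y=\langle B,X\rangle$, and set $\theta=(40-32\mu)/25\in(\frac8{25},\frac85]$. Define

$$\ell_0=\tfrac65+2\theta-2\langle P,X\rangle,\qquad \ell_1=1+2\theta+\langle2\mu P-I,X\rangle,$$

$$F=\max\{0,\ \ell_0,\ \ell_1,\ x+y,\ x+1-y\}.$$

At $X=Z_t$ we have

$$\ell_0-x=\tfrac65+2\theta-\tfrac{52}{25}t-\tfrac25y_t,\qquad \ell_1-x=1+(2-t)\theta-\big(1-\tfrac{2\mu}5\big)y_t.$$

After subtracting $x$, the five pieces therefore take the following values. The largest in each row is boxed.

| point | $0$ | $\ell_0$ | $\ell_1$ | $x+y$ | $x+1-y$ |
|---|---|---|---|---|---|
| $Z_0$ | $0$ | $\boxed{\tfrac65+2\theta}$ | $1+2\theta$ | $0$ | $1$ |
| $Z_1$ | $<0$ | $2\theta-\frac{22}{25}$ | $\boxed{1+\theta}$ | $0$ | $1$ |
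| $Z_t$, even $t\ge2$ | $<0$ | $\le\frac6{25}$ | $\le\frac25$ | $\boxed{1}$ | $0$ |
| $Z_t$, odd $t\ge3$ | $<0$ | $\le\frac6{25}$ | $\le\frac{17}{25}$ | $0$ | $\boxed{1}$ |

In every row the boxed piece leads by at least $\frac15$. Its gradient $S_t$ is

$$S_0=-2P,\qquad S_1=2\mu P-I,\qquad S_t=A+(-1)^tB\quad(t\ge2).$$

**Part 3: smoothing.** We use the following standard fact (Moreau 1965). For a finite convex function $F$ and $\kappa>0$, the envelope

$$E(X)=\min_Y\big\{F(Y)+\tfrac\kappa2\|X-Y\|_F^2\big\}$$

is convex, and its gradient is $\kappa$-Lipschitz in the Frobenius norm. The minimizer $Y$ is characterized by $\kappa(X-Y)\in\partial F(Y)$, and $\nabla E(X)=\kappa(X-Y)$.

Take $\kappa=50$ and $Y_t=Z_t-S_t/50$. All five pieces have gradients of Frobenius norm at most $2$. Moving from $Z_t$ to $Y_t$ thus changes the difference of any two pieces by at most $\frac4{25}<\frac15$. The boxed piece is still the largest at $Y_t$, so $S_t\in\partial F(Y_t)$ and $Y_t$ is the minimizer for $X=Z_t$. Consequently

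$$\nabla E(Z_t)=S_t,\qquad E(Z_t)=F(Z_t)-\tfrac1{100}\|S_t\|_F^2.$$

In particular, $E(Z_t)=\frac{4t}5+\frac{49}{50}$ for $t\ge2$.

For $\rho\in\{0,1\}$ let

$$g_\rho=E+\tfrac\rho2\max\{x-1,0\}^2,\qquad f_\rho(X)=\frac{L\eta^2}{101}\,g_\rho(X/\eta).$$

These functions are convex and nonnegative. On $2\times2$ matrices, $\|\cdot\|_*\le\sqrt2\|\cdot\|_F\le2\|\cdot\|_{2\to2}$, so $E$ satisfies Assumption 2 with constant $100$. The added term contributes at most $\|A\|_*^2=1$. Hence $f_\rho$ satisfies Assumption 2 with constant $L$.

The added term vanishes near $Z_0$ and $Z_1$, and for $t\ge2$

$$\nabla g_\rho(Z_t)=\big(1+\rho(\tfrac{4t}5-1)\big)A+(-1)^tB.$$

The gradients $\nabla f_\rho(\eta Z_{t-1})$ are therefore those of Lemma 1, with common factor $L\eta/101$. Since $d_t$ depends only on $G_1,\dots,G_t$, induction gives $X_t=\eta Z_t$ for all $t$. For $t\ge2$ it follows that

$$f_1(X_t)\ge f_0(X_t)=\frac{L\eta^2}{101}\Big(\frac{4t}5+\frac{49}{50}\Big),\qquad \|\nabla f_1(X_t)\|_*=\frac{L\eta}{101}\Big(\frac{4t}5+1\Big),$$

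which proves both claims. $\blacksquare$

### A.3 Proof of Proposition 1 (Uncompressed Muon)

This is the usual argument for normalized momentum (cf. Cutkosky and Mehta 2020). Under either rule, $\tilde M_t=\sum_{k=0}^{t-1}w_kG_{t-k}$ with $w_0\ge1-\mu$ and $0\le w_k\le(1-\mu)\mu^k$ for $k\ge1$. Let $N_t=\tilde M_t/\sum_kw_k$.

Each step has spectral norm at most $\eta$, so $\|G_t-G_{t-k}\|_*\le L\eta k$ and

$$\|N_t-G_t\|_*\le L\eta\sum_{k\ge1}k\mu^k=\frac{L\eta\mu}{(1-\mu)^2}=:K.$$

As $D_t=\operatorname{polar}(N_t)$, we get $\langle G_t,D_t\rangle\ge\|N_t\|_*-K\ge\|G_t\|_*-2K$. Assumption 2 then gives

$$f(X_t)\le f(X_{t-1})-\eta\big(\|G_t\|_*-2K-\tfrac12L\eta\big).$$

If $\liminf_t\|G_t\|_*>2K+\frac12L\eta$, then $f(X_t)\to-\infty$, contradicting Assumption 1. $\blacksquare$
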